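\documentclass{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\deff}{d_{\mathrm{eff}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}{Example}
\newenvironment{proof}{{\it Proof.}~~}{\hfill$\square$\medskip}

\begin{document}

\title{How many switchings destroy flocking?\\
A sharp threshold for Cucker--Smale systems on the line\\ with lack of connection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under Moreau's connectivity condition with a graph of length $d^*$, a Cucker--Smale system with kernel $(1+r^2)^{-\beta}$ is known to flock when $2\beta d^*<1$.

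We determine how much this condition can be relaxed for agents on the line, when $0<\beta<1/2$ and the connections are piecewise constant with $O(t^\sigma)$ switchings up to time $t$. The length is replaced by the effective length $\deff=1+\sum_{k=1}^{d^*-1}\min\{1,\sigma(1-2\beta)^{-k}\}$: every solution flocks if $2\beta\deff\le1$.

This is optimal in the class of graphs of length $d^*$. Whenever $2\beta\deff>1$, we build a system of $4d^*+1$ agents that satisfies all the hypotheses and whose velocities never align.
\end{abstract}

\section{Introduction and main results}

Alignment of moving agents is hindered by two effects: interactions fade with distance, and connections come and go. A standard model combining them is the Cucker--Smale system \cite{CS} with time-dependent weights,
\begin{equation}\label{e-CS}
\dot x_i=v_i,\qquad \dot v_i=\frac1N\sum_{j=1}^N M_{ij}(t)\,\phi(x_j-x_i)\,(v_j-v_i),\qquad \phi(r)=\frac1{(1+|r|^2)^{\beta}}.
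\end{equation}
In this article the agents move on the line, i.e. $x_i,v_i\in\R$, and $0<\beta<\frac12$. We say that $i$ \emph{listens to} $j$ when $M_{ij}>0$. No symmetry is assumed. Set
$$\D_X(t):=\max_{i,j}|x_i(t)-x_j(t)|,\qquad \D_V(t):=\max_{i,j}|v_i(t)-v_j(t)|.$$
A solution \emph{aligns} if $\D_V(t)\to0$. It \emph{flocks} if, in addition, $\D_X$ is bounded.

Ancona, Bentaibi and Rossi \cite{ABR} studied \eqref{e-CS}, in any dimension, under the following form of Moreau's condition \cite{Mor}.
\begin{description}
\item[(H1)] The weights $M_{ij}:[0,+\infty)\to[0,1]$ are measurable.
\item[(H2)] There are $T>0$, $\mu\in(0,1]$ and a directed graph $G^*$ with a globally reachable node $I$ such that $\frac1T\int_{nT}^{(n+1)T}M_{ij}\,dt\ge\mu$ for every arrow $i\to j$ of $G^*$ and every $n\in\N$.
\end{description}
The \emph{length} $d^*$ of $G^*$ is the largest directed distance from a node to $I$. They proved alignment for $2\beta d^*\le1$ and flocking for $2\beta d^*<1$, and gave numerical evidence that the length matters. On the other hand, for a fixed rooted graph on the line, all solutions flock for every $\beta<\frac12$, whatever the length \cite{HLZ}. On the line, any effect of the length on the threshold must therefore be caused by changes of the network. We ask how many changes are needed, and count them as follows.
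\begin{description}
\item[(H3)] The matrix $(M_{ij}(t))$ is piecewise constant. For some $K\ge1$ and all $t\geq 0$, it has at most $K(1+t)^\sigma$ switching times in $[0,t]$.
\end{description}

\begin{definition}[Effective length] For $d^*\ge1$, $0<\beta<\frac12$ and $\sigma\ge0$, set
\begin{equation}\label{e-deff}
\deff:=1+\sum_{k=1}^{d^*-1}\min\Big\{1,\frac{\sigma}{(1-2\beta)^k}\Big\}.
\end{equation}
\end{definition}
This number increases continuously from $1$ at $\sigma=0$ to $d^*$ at $\sigma=1-2\beta$, and is constant afterwards. Our two main results show that it gives the exact threshold.

\begin{theorem}[Main result - flocking]\label{t-flock}
Let $0<\beta<\frac12$ and $\sigma\ge0$. Consider \eqref{e-CS} on the line and assume (H1)-(H2)-(H3). If $2\beta\deff\le1$, then every solution flocks.
\end{theorem}

\begin{theorem}[Main result - sharpness]\label{t-sharp}
Let $d^*\ge2$, $0<\beta<\frac12$ and $\sigma>0$ satisfy $2\beta\deff>1$, and let $\varepsilon>0$. There exist a directed tree $G^*$ of length $d^*$ with $N=4d^*+1$ nodes, weights satisfying (H1) and (H3), and a solution of \eqref{e-CS} on the line such that:
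\begin{itemize}
\item $M_{ij}\equiv1$ on the arrows of $G^*$, so that (H2) holds for all $T>0$ and $\mu\in(0,1]$;
\item $\D_V(0)=1$ and $\D_V(t)\ge1-\varepsilon$ for all $t\geq 0$.
\end{itemize}
Moreover, either one of the following properties can be required:
\begin{description}
\item[(a)] all weights take values in $\{0,1\}$;
\item[(b)] after a switching at time $t$, all weights stay constant for a time at least $(1+t)^{1-\sigma}$.
\end{description}
\end{theorem}

\begin{corollary}[Critical number of switchings]\label{c-crit}
Let $\frac1{2d^*}<\beta<\frac12$. Hypotheses (H1)-(H2)-(H3) ensure flocking on the line, for all graphs of length $d^*$ and all initial data, if and only if
$$\sigma\le\sigma_c:=\max_{1\le k\le d^*-1}\ \frac{1-2\beta(d^*-k)}{(1-2\beta)^{-k}-1}.$$
Moreover, $(1-2\beta)^{d^*}\le\sigma_c\le\frac1{2\beta}(1-2\beta)^{d^*-1/(2\beta)}$.
\end{corollary}

Thus, on the line, $t^{o(1)}$ switchings never destroy flocking. For any $\sigma>0$ and any $\beta\in(0,\frac12)$, instead, $O(t^\sigma)$ switchings destroy it on a sufficiently long tree.

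\begin{remark}[Scope] The solution in Theorem \ref{t-sharp} can be embedded in any dimension, while the proof of Theorem \ref{t-flock} is specific to the line. Sharpness refers to the class of all graphs of length $d^*$, not to each graph. The example uses temporary connections outside $G^*$, which (H2) allows.
\end{remark}

\begin{remark}[Origin of the formula] The following heuristics guides both proofs. At time $t$, a group that does not align has size of order $t$, and its network stays frozen for a time $R_0=t^{1-\sigma}$. An agent at distance $k$ from $I$ in the graph can resist the pull of its faraway parent by listening to a close neighbour. In doing so, it drifts away from that neighbour by a distance $R_k$, where $R_k^{1-2\beta}\approx 1+t^{-2\beta}R_{k-1}$. The influence of $I$ is then attenuated by a factor $(R_k/t)^{2\beta}$ at level $k$. It reaches the last level at rate $t^{-2\beta\deff}$, which is integrable exactly when $2\beta\deff>1$.
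\end{remark}

The article is organized as follows. Section \ref{s-coop} collects the basic tools. Theorem \ref{t-flock} is proved in Section \ref{s-flock} and Theorem \ref{t-sharp} in Section \ref{s-sharp}. Section \ref{s-add} contains the proof of Corollary \ref{c-crit} and an extension to changing graphs. Examples and related work are discussed in Section \ref{s-ex}, and open questions in Section \ref{s-concl}.

\section{Cooperative systems}\label{s-coop}

From now on we write
$$d:=d^*,\qquad \alpha:=2\beta\in(0,1),\qquad q:=\frac1{1-\alpha}.$$
The sequence $\sigma q^k$ is nondecreasing and $\alpha(q+\dots+q^k)=q^k-1$. Hence \eqref{e-deff} can be rewritten as
\begin{equation}\label{e-min}
\alpha\deff=\min_{0\le k\le d-1}\big\{\sigma(q^k-1)+(d-k)\alpha\big\}.
\end{equation}

\subsection{Well-posedness and comparison}

Under (H1), system \eqref{e-CS} has unique global Carath\'eodory solutions. The function $\min_iv_i$ is nondecreasing, $\max_iv_i$ is nonincreasing, and $\D_X(t)\le\D_X(0)+\int_0^t\D_V$; see \cite{ABR}. In particular, a solution flocks as soon as $\D_V$ is integrable. We also use the standard comparison principle.

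\begin{proposition}\label{p-comp}
Let $(\Lop u)_i:=\sum_l\psi_{il}(t)(u_l-u_i)$, with $\psi_{il}\ge0$ bounded and measurable, and let $S$ be a set of indices. Let $u$ be absolutely continuous on a time interval. Assume that:
\begin{itemize}
\item for $i\in S$, one has $\dot u_i\ge(\Lop u)_i$, and $u_i\ge0$ at the initial time;
\item $\psi_{il}u_l\ge0$ for all $i\in S$ and $l\notin S$.
\end{itemize}
Then $u_i\ge0$ on the whole interval for all $i\in S$.
\end{proposition}
\begin{proof} The vector $(u_i)_{i\in S}$ solves a linear system with nonnegative source and nonnegative off-diagonal coefficients. The transition matrices of such a system are nonnegative.
\end{proof}

The next statement needs no bound on the switchings. It is not new in substance: see \cite{ABR}, and \cite{CCP1,CCP2} for related criteria. We include a short proof, in the spirit of \cite{HL}, to cover the equality case.

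\begin{proposition}\label{p-general} If (H1)-(H2) hold and $\alpha d\le1$, then every solution flocks.
\end{proposition}
\begin{proof} We use \cite[Theorem 1]{ABR}. It states that, if the weights of $\dot y_i=\frac1N\sum_j\widetilde M_{ij}(y_j-y_i)$ satisfy (H1)-(H2) with level $\tilde\mu$, then in time $\tau:=dT$ the diameter is multiplied by at most $1-\frac12\big(\frac{\tilde\mu T}{N+\tilde\mu T}\big)^de^{-2dT}$.

Set $V_n:=\D_V(n\tau)$ and $Y_n:=\D_X(0)+\tau(V_0+\dots+V_n)$, so that $\D_X\le Y_n$ on $[n\tau,(n+1)\tau]$. Apply the quoted result with $\widetilde M_{ij}=M_{ij}\phi(x_j-x_i)$ on this interval, extended by $1$ afterwards, and $\tilde\mu=\mu\phi(Y_n)$. For some $c>0$ independent of $n$ we get
$$V_n-V_{n+1}\ge c\,\phi(Y_n)^dV_{n+1}\ge\frac c\tau\int_{Y_n}^{Y_{n+1}}\phi(r)^d\,dr.$$
The left-hand sides have a finite sum, and $\phi^d$ is not integrable. Hence $Y_n$ is bounded and $\D_V$ is integrable.
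\end{proof}

\subsection{Reduction to a first-order identity}

Define the odd, strictly increasing function $\Phi(r):=\int_0^r\phi$. If the weights $M_{il}$ of agent $i$ are constant on $(s,t)$, integration of \eqref{e-CS} gives
\begin{equation}\label{e-id}
v_i(t)-v_i(s)=\frac1N\sum_lM_{il}\Big[\Phi\big(x_l(t)-x_i(t)\big)-\Phi\big(x_l(s)-x_i(s)\big)\Big].
\end{equation}
This is the first-order reduction used in \cite{HPZ,HLZ}. The kernel is even, decreasing in $|r|$, and bounded by $\min\{1,|r|^{-\alpha}\}$. Hence, for $r\in\R$ and $z\ge0$,
\begin{equation}\label{e-omega}
\Phi(r)-\Phi(r-z)\le2\Phi(z/2)\le\omega(z):=\min\{z,\,2qz^{1-\alpha}\}.
\end{equation}
For $R\ge1$ we also have
\begin{equation}\label{e-low}
\phi(R)\ge\tfrac12R^{-\alpha},\qquad\Phi(R)\ge R\phi(R)\ge\tfrac12R^{1-\alpha}.
\end{equation}

\section{Proof of the flocking result}\label{s-flock}

The main task is to estimate the decrease of $\D_V$ on an interval with no switching. Identity \eqref{e-id} gives information about displacements. This alone is not enough, since every agent could travel far while the smallest velocity is handed from one agent to another. We rule this out in Section \ref{s-disp}. We then estimate displacements along the graph in Section \ref{s-graph}, and conclude in Section \ref{s-proof1}.

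\subsection{From displacements to velocities}\label{s-disp}

\begin{proposition}\label{p-harnack}
Assume that the weights are constant on $(0,2P)$ and that $v_i\ge0$ on $[0,2P]$ for all $i$. With $H:=3N^2$, one has
$$\min_i\big(x_i(P)-x_i(0)\big)\le2H^{N-1}P\,\min_iv_i(2P).$$
\end{proposition}
\begin{proof} Fix $\eta>\min_iv_i(2P)$ and set $\lambda_k:=H^k\eta$.

\emph{Step 1: choice of a good time.} We use the rising sun argument of Riesz \cite{Riesz}. Fix an agent $j$ and $k\in\{0,\dots,N-1\}$. Let
$$f(t):=x_j(t)-\lambda_kt,\qquad \bar f(t):=\max_{[0,t]}f,\qquad O_{jk}:=\{t\in[0,2P]:f(t)<\bar f(t)\}.$$
The function $\bar f$ is Lipschitz. It satisfies $\bar f'=0$ on $O_{jk}$ and $\bar f'=f'$ almost everywhere outside $O_{jk}$. Hence $\int_{O_{jk}}f'=f(2P)-\bar f(2P)\le0$, which gives $\int_{O_{jk}}v_j\le2P\lambda_k$. Since $v_j\ge0$, the set $\{t\in O_{jk}:v_j(t)\ge\lambda_{k+1}\}$ has measure at most $2P/H$.

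These $N^2$ sets have total measure less than $P$. We fix $t\in(P,2P)$ outside all of them.

\emph{Step 2: slow and fast agents.} As $\min_iv_i$ is nondecreasing, some agent has $v_i(t)<\lambda_0$. Therefore one of the $N$ intervals $[\lambda_k,\lambda_{k+1})$, $0\le k\le N-1$, contains none of the velocities $v_j(t)$. Let $\lambda$ be its left endpoint. Call $j$ \emph{slow} if $v_j(t)<\lambda$, and \emph{fast} otherwise. There is at least one slow agent. A fast agent has $v_j(t)\ge\lambda_{k+1}$, hence $t\notin O_{jk}$, that is,
\begin{equation}\label{e-fast}
x_j(t)-x_j(s)\ge\lambda(t-s)\qquad\mbox{for all }s\in[0,t].
\end{equation}

\emph{Step 3: the smallest displacement.} Let $W(s):=\min_j(x_j(t)-x_j(s))$. If $j$ attains this minimum, then $x_l(t)-x_j(t)\ge x_l(s)-x_j(s)$ for every $l$. Thus \eqref{e-id} yields
\begin{equation}\label{e-minimizer}
v_j(s)\le v_j(t).
\end{equation}
We claim that $W(s)<\lambda(t-s)$ for all $s\in[0,t)$. This holds for $s$ close to $t$, because a slow agent exists. If the claim fails, there is a largest $s_0<t$ with $W(s_0)=\lambda(t-s_0)$. On $(s_0,t)$ every minimizer is slow, by \eqref{e-fast}. The function $W$ is Lipschitz, and $-W'(s)=v_j(s)$ for any minimizer $j$ at each point of differentiability. So \eqref{e-minimizer} gives $-W'<\lambda$ almost everywhere on $(s_0,t)$. Integrating, $W(s_0)<\lambda(t-s_0)$, a contradiction.

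Since all velocities are nonnegative, $\min_i(x_i(P)-x_i(0))\le W(0)<2PH^{N-1}\eta$. Letting $\eta$ decrease to $\min_iv_i(2P)$ concludes the proof.
\end{proof}

\subsection{Estimates along the connectivity graph}\label{s-graph}

\begin{proposition}\label{p-interval}
Assume that the weights are constant on $(0,2P)$, and that every agent is joined to an agent $I$ by a path of at most $d$ arrows of weight at least $\mu$. Let $V:=\D_V(0)$, and let $Y\ge\max\{1,\D_X(0)+PV\}$ satisfy $Y^\alpha\le P$. Then, for every $k\in\{0,\dots,d-1\}$,
\begin{equation}\label{e-interval}
\D_V(0)-\D_V(2P)\ge c\,\min\Big\{V,\ Y^{1-(d-k)\alpha}\Big(\frac{PV}Y\Big)^{q^k}\Big\},
\end{equation}
where $c>0$ depends only on $N,d,\mu,\beta$.
\end{proposition}
\begin{proof} Assume $V>0$, and set
$$\delta:=\frac1{2N},\qquad\kappa:=\frac{\mu}{4N}Y^{-\alpha},\qquad z_0:=\frac{\delta PV}4.$$
After a Galilean change of frame, $0\le v_i\le V$. Let $U_i(t):=x_i(t)-x_i(0)$. Replacing $(x_i,v_i)$ with $(Vt-x_i,V-v_i)$ if necessary, we may assume $U_I(\delta P)\ge2z_0$. Let $A:=\min_iU_i(P)$. By Proposition \ref{p-harnack},
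\begin{equation}\label{e-A}
\D_V(0)-\D_V(2P)\ge\min_iv_i(2P)\ge cA/P.
\end{equation}
This proves \eqref{e-interval} if $A>z_0$. We assume $A\le z_0$ from now on.

\emph{Step 1: one arrow.} On $[0,P]$ define $Z_i:=U_i-\min_lU_l\in[0,PV]$. Let $n(i)\le d$ be the distance from $i$ to $I$. For $i\neq I$, let $\pi(i)$ be the next node on a shortest path to $I$. With $r:=x_l(0)-x_i(0)$, the bracket in \eqref{e-id} for $s=0$ equals
$$\big[\Phi(r-Z_i+Z_l)-\Phi(r-Z_i)\big]-\big[\Phi(r)-\Phi(r-Z_i)\big]\ge\phi(Y)Z_l-\omega(Z_i),$$
because all the arguments lie in $[-Y,Y]$. Using $v_i(0)\ge0$ and \eqref{e-low}, we get
\begin{equation}\label{e-arrow}
v_i\ge2\kappa Z_{\pi(i)}-\omega(Z_i)\qquad\mbox{on }[0,P].
\end{equation}

\emph{Step 2: thresholds.} For $1\le n\le d$ define
$$z_n:=\delta\max\Big\{\kappa z_{n-1},\Big(\frac{\kappa z_{n-1}}{2q}\Big)^q\Big\}.$$
By \eqref{e-omega}, $\omega(z_n)\le\kappa z_{n-1}$. If $z_{n-1}\le Y$, then $(\kappa z_{n-1})^{q-1}\le Y^{(1-\alpha)(q-1)}=Y^\alpha$. Since $z_0\le Y$, induction gives
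\begin{equation}\label{e-z}
z_n\le\delta Y^\alpha\kappa z_{n-1}\le z_{n-1}.
\end{equation}

\emph{Step 3: covering the time interval.} Let $E_i:=\{t\in[0,P]:Z_i(t)<z_{n(i)}\}$. For $t\ge\delta P$ we have $Z_I(t)\ge2z_0-A\ge z_0$, so $|E_I|\le\delta P$.

Let $i\ne I$ and $n=n(i)$. The function $U_i$ is nondecreasing, and it is less than $z_n+A$ on $E_i$. Hence $\int_{E_i}v_i\le z_n+A$. On $E_i\setminus E_{\pi(i)}$, inequality \eqref{e-arrow} gives $v_i\ge\kappa z_{n-1}$. By \eqref{e-z} and $Y^\alpha\le P$,
$$|E_i\setminus E_{\pi(i)}|\le\frac{z_n+A}{\kappa z_{n-1}}\le\delta P+\frac A{\kappa z_{d-1}}.$$
At each time some $Z_i$ vanishes, so the sets $E_i$ cover $[0,P]$. Following the path from $i$ to $I$, we see that $E_I$ and the sets $E_i\setminus E_{\pi(i)}$ also cover $[0,P]$. Therefore $P\le N\delta P+NA/(\kappa z_{d-1})$, i.e.
$$A\ge\frac{P\kappa z_{d-1}}{2N}.$$

Finally, $\alpha q=q-1$ implies $(Y^{-\alpha}z)^q=Y(z/Y)^q$. So the definition of $z_n$ gives both $z_n/Y\ge c(z_{n-1}/Y)^q$ and $z_n\ge cY^{-\alpha}z_{n-1}$. Use the first inequality for $n\le k$ and the second for $k<n\le d-1$. This yields $\kappa z_{d-1}\ge cY^{1-(d-k)\alpha}(PV/Y)^{q^k}$, and \eqref{e-A} concludes the proof.
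\end{proof}

\subsection{Proof of Theorem \ref{t-flock}}\label{s-proof1}

\begin{proof} If $\sigma\ge1-\alpha$, then $\deff=d$ and Proposition \ref{p-general} applies. If $\sigma=0$, then $\alpha\deff=\alpha<1$, and we may slightly increase $\sigma$. We thus assume $0<\sigma<1-\alpha$. We also assume that $\D_V$ never vanishes, as otherwise there is nothing to prove. By \eqref{e-min}, there is $k\in\{0,\dots,d-1\}$ such that
$$p:=q^k\geq 1,\qquad\gamma:=1-(d-k)\alpha<1\qquad\mbox{satisfy}\qquad\sigma(p-1)\le\gamma.$$
Define
$$Y(t):=1+\D_X(0)+\int_0^t\D_V,\qquad g(t):=\frac{t\,\D_V(t)}{Y(t)}=\frac{tY'(t)}{Y(t)}\in(0,1].$$
Below, $t$ is large, and the constants $c>0$ do not depend on $t$.

Let $n:=\lceil K(1+2t)^\sigma\rceil$, and split $[t,2t]$ into $2n$ intervals of length $2P$, with $P:=t/(4n)$. At least $n$ of them have no switching in their interior. Since $P$ is of order $t^{1-\sigma}$ and $Y(2t)=O(t)$, we have $P\ge T$ and $P\ge(2Y(2t))^\alpha$. Each of these $n$ intervals contains a whole window of (H2), so $M_{ij}\ge\mu$ there on the arrows of $G^*$. At its initial time $s$ we have $\D_X(s)+P\D_V(s)\le2Y(2t)$ and $\D_V(s)\ge\D_V(2t)$.

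We apply Proposition \ref{p-interval} with $Y=2Y(2t)$ on each of these intervals, and sum. Since $nP^p\ge ct^{p-\sigma(p-1)}\ge ct^{p-\gamma}$, we obtain
\begin{equation}\label{e-dyadic}
\D_V(t)-\D_V(2t)\ge c\,\D_V(2t)\min\Big\{t^\sigma,\ \Big(\frac t{Y(2t)}\Big)^{1-\gamma}g(2t)^{p-1}\Big\}.
\end{equation}

The left-hand side tends to zero. If $\D_V$ had a positive limit, the right-hand side would be bounded below by a positive constant. Hence $\D_V(t)\to0$, and $t/Y(2t)\to+\infty$.

Fix $\theta>0$. If $t$ is large and $g(2t)\ge\theta$, then \eqref{e-dyadic} gives $\D_V(2t)\le\D_V(t)/4$, so $g(2t)\le g(t)/2$. Thus $g(2t)\le\max\{\theta,g(t)/2\}$ for all large $t$, and $\limsup g\le\theta$. As $\theta$ is arbitrary, $g\to0$, which gives $Y(t)=t^{o(1)}$.

We now repeat the summation, using \eqref{e-interval} with $k=0$. Since $PY(2t)^{-d\alpha}\to+\infty$, the minimum in \eqref{e-interval} equals $V$. Hence $\D_V(t)\ge cn\D_V(2t)\ge4\D_V(2t)$ for large $t$. It follows that $\D_V(t)=O(t^{-2})$ is integrable, and the solution flocks.
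\end{proof}

\section{Proof of the sharpness result}\label{s-sharp}

The root of the tree stays at rest, and two teams take turns in keeping a velocity close to $1$. While one team is on duty, the other rebuilds its formation and then copies the velocity back. We describe the weights in Section \ref{s-constr}. We estimate the loss of velocity during a turn in Section \ref{s-barrier}, restore the formation in Section \ref{s-reset}, and conclude in Section \ref{s-proof2}.

\subsection{The graph and the weights}\label{s-constr}

Decreasing $\sigma$ only strengthens the statement. By continuity of \eqref{e-deff}, we may thus assume $0<\sigma<1-\alpha$, still with $\alpha\deff>1$. It is convenient to start at a large time $t_0$. Set
$$t_{n+1}:=t_n+t_n^{1-\sigma},\qquad\delta_1:=\frac1{20},\qquad\delta_2:=\Big(\frac{\delta_1}{12}\Big)^q,\qquad w_1:=\frac{4+\delta_1}6,\qquad w_2:=\frac{4+\delta_1+\delta_2}6.$$

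The root, labelled $0$, listens to nobody and has $x_0\equiv v_0\equiv0$. Each team has $2d$ agents, labelled $(k,j)$ with $1\le k\le d$ and $j\in\{1,2\}$. Agent $(k,j)$ will be near the point $w_jt$ at time $t$. The arrows of $G^*$ are $i\to\pi(i)$, where, inside each team,
$$\pi(1,j):=0,\qquad\pi(k,j):=(k-1,3-j)\quad\mbox{for }k\ge2.$$
These arrows always have weight $1$. We call $(d,1)$ and $(d,2)$ the \emph{leaves} of the team, and its other agents \emph{inner}. The leaf $(d,1)$ is the \emph{messenger} of the team. When discussing one team, we denote the messenger of the other team by $*$.

For $n\in\{0,3,6,\dots\}$, \emph{cycle $n$} is the interval $[t_n,t_{n+6})$. It belongs to the first team if $n/3$ is even, and to the second team otherwise. During its cycle, a team uses the following connections in addition to those of $G^*$. Their weight is $1$ unless otherwise stated.
\begin{description}
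\item[Loading,] on $[t_n,t_{n+1})$. Each inner agent $(k,j)$ listens to the leaf $(d,j)$. The messenger listens to $*$.
\item[Holding,] on $[t_{n+1},t_{n+4})$. Each inner agent $(k,j)$ listens to the leaf $(d,j)$.
\item[Pushing,] on $[t_{n+4},t_{n+5})$. Each agent $i$ listens to the root. It also listens to $*$, according to a parameter $\theta_i\in[0,1]$ chosen below. In variant (a), $M_{i*}=1$ on the initial fraction $\theta_i$ of the phase and $M_{i*}=0$ afterwards. In variant (b), $M_{i*}=\theta_i$ on the whole phase.
\item[Braking,] on $[t_{n+5},t_{n+6})$. Each agent listens to the root.
\end{description}
While one team is pushing, braking or loading, the other is holding, and so is not influenced by it.

At time $t_0$, the agents $(k,j)$ of the first team have position $w_jt_0$ and velocity $1$. In the loading phase of cycle $0$, the connection to $*$ is omitted. The agents $(k,j)$ of the second team have position $w_jt_3$ and velocity $0$. They use only the arrows of $G^*$ until $t_3$, hence they stay at rest until then.

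In the rest of this section, constants depend only on $d,\beta,\sigma$. The symbol $o(1)$ denotes quantities that tend to $0$ as $t_0\to+\infty$, uniformly in $n$, and $t_0$ is assumed large. When studying cycle $n$, we denote the running time by $s$ and write
$$t:=t_n,\qquad P:=t^{1-\sigma},\qquad a:=t^{-\alpha},\qquad y_k:=\min\{1,\sigma q^k\}.$$
Observe that $P=o(t)$, and that $aP=t^{1-\sigma-\alpha}$ is a positive power of $t$. Each of the six intervals $[t_{n+l},t_{n+l+1})$ of the cycle has length between $P$ and $(1+o(1))P$. All velocities lie in $[0,1]$, so all positions at time $s$ lie in $[0,s]$. During the cycle, all distances are therefore at most $2t$, and
\begin{equation}\label{e-a3}
\phi\ge a/3\qquad\mbox{on }[-2t,2t].
\end{equation}
We say that cycle $n$ \emph{starts in formation} if the agents of its team satisfy $|x_{(k,j)}(t_n)-w_jt_n|\le1$.

\subsection{Barrier functions}\label{s-barrier}

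We first bound the drift of the inner agents away from the leaves.

\begin{lemma}\label{l-drift}
If cycle $n$ starts in formation, then $|x_{(k,j)}-x_{(d,j)}|\le Ct^{1-y_k}$ on $[t_n,t_{n+4}]$ for every inner agent $(k,j)$.
\end{lemma}
\begin{proof} On this interval $x_{(k,j)}=w_jt+O(P)$. Hence, for each agent $i$ of the team, $x_{\pi(i)}-x_i$ has constant sign and modulus between $ct$ and $2t$. In this range $\phi$ is comparable to $a$. Writing $\Delta$ for the increment between $t_n$ and any $s\le t_{n+4}$, we get
\begin{equation}\label{e-far}
ca\,|\Delta(x_{\pi(i)}-x_i)|\le|\Delta\Phi(x_{\pi(i)}-x_i)|\le Ca\,|\Delta(x_{\pi(i)}-x_i)|.
\end{equation}
For $1\le k\le d-1$, let $R_k$ be the maximum of $|x_{(l,j)}-x_{(d,j)}|$ over $l\ge k$, $j\in\{1,2\}$ and $[t_n,t_{n+4}]$. With $R_0:=6P$, we have $R_0\ge R_1\ge\dots\ge R_{d-1}$.

The leaf $(d,2)$ listens only to $(d-1,1)$. Since $|\Delta v_{(d,2)}|\le1$, formulas \eqref{e-id} and \eqref{e-far} give $|\Delta(x_{(d-1,1)}-x_{(d,2)})|\le C/a$. Hence $|\Delta(x_{(d,1)}-x_{(d,2)})|\le C/a+2R_{d-1}$. For an inner agent $i=(l,j)$ it follows that
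$$|\Delta(x_{\pi(i)}-x_i)|\le C(1/a+R_{l-1}).$$
Indeed, for $l\ge2$ we compare $i$ and $\pi(i)$ with the two leaves, while for $l=1$ the left-hand side is at most $R_0$.

The weights of an inner agent do not change on $[t_n,t_{n+4})$, so \eqref{e-id} reads
$$N\Delta v_i=\Delta\Phi(x_{\pi(i)}-x_i)+\Delta\Phi(x_{(d,j)}-x_i).$$
As $|x_{(d,j)}-x_i|\le2$ at time $t_n$, we deduce $\Phi(R_k)\le C(1+aR_{k-1})$. By \eqref{e-low},
$$R_k\le C\big(1+(aR_{k-1})^q\big)=C\big(1+t(R_{k-1}/t)^q\big).$$
Since $R_0=6t^{1-y_0}$ and $y_k=\min\{1,qy_{k-1}\}$, the statement follows by induction.
\end{proof}

\begin{lemma}\label{l-barrier}
Let $m\in[0,1]$ and let cycle $n$ start in formation. If $n>0$, assume that $v_*\ge m$ during the loading phase. Then, for a constant $C_1$,
\begin{align}
v_{(d,1)}&\ge m-C_1Pt^{-\alpha\deff}&&\mbox{during the holding phase,}\label{e-mess}\\
x_i(t_{n+4})-x_i(t_n)&\ge(4m-o(1))P&&\mbox{for every agent $i$ of the team.}\label{e-travel}
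\end{align}
\end{lemma}
\begin{proof} Write $\dot v=\Lop v$, with $\psi_{il}=M_{il}\phi(x_l-x_i)/N$. By \eqref{e-a3}, Lemma \ref{l-drift} and its proof, there is a constant $L\ge1$ such that the agents of the team satisfy, on $[t_n,t_{n+4})$:
\begin{itemize}
\item $\psi_{il}\ge a/L$ whenever $i$ listens to $l$;
\item $\psi_{i\pi(i)}\le La$;
\item $\psi_{(k,j)(d,j)}\ge at^{\alpha y_k}/L$ for $k<d$.
\end{itemize}

\emph{First barrier.} Set $b_0:=1$, $b_k:=L^2t^{-\alpha y_k}b_{k-1}$ for $1\le k\le d-1$, and $b_d:=0$. Let the vector $b$ have value $b_k$ at $(k,j)$, value $b_0$ at the root, and value $0$ at $*$. For an inner agent $i=(k,j)$,
$$(\Lop b)_i\le Lab_{k-1}-at^{\alpha y_k}b_k/L=0.$$
For a leaf, $(\Lop b)_i\le Lab_{d-1}$. Thus, on the whole team,
$$\Lop b\le\rho:=Lab_{d-1}=L^{2d-1}t^{-\alpha\deff}.$$

\emph{Second barrier}, for the loading phase with $n>0$. Let $\chi:=1/(6L^2)$. Let the vector $h$ vanish at the root and at $*$, and set, for $k<d$,
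$$h_{(d,1)}:=1,\qquad h_{(k,1)}:=1+\chi,\qquad h_{(d,2)}:=1+2\chi,\qquad h_{(k,2)}:=1+3\chi.$$
Then $(\Lop h)_i$ is at most $3\chi La-a/L$ for $i=(d,1)$, at most $-\chi a/L$ for $i=(d,2)$, and at most $2\chi La-\chi at^{\alpha y_k}/L$ for an inner agent $i=(k,j)$. For large $t_0$, all three numbers are at most $-\chi a/L$. Since $h\le2$, we get $\Lop h\le-\lambda ah$ on the team, with $\lambda:=\chi/(2L)$.

\emph{Comparison.} During loading, consider
$$u:=v-m+\rho(s-t)+b+e^{-\lambda a(s-t)}h.$$
It satisfies $\dot u\ge\Lop u$ on the team. It is nonnegative on the team at $s=t$, and at the root and at $*$ throughout the phase. By Proposition \ref{p-comp}, $u\ge0$. During holding nobody in the team listens to $*$, and we repeat the argument with the last term of $u$ replaced by the constant $2e^{-\lambda aP}$. For $n=0$ the team starts with velocity $1$, and we use this second function from time $t_0$. In all cases,
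$$v_{(k,j)}(s)\ge m-\rho(s-t)-b_k-2e^{-\lambda a\min\{s-t,P\}}\qquad\mbox{on }[t_n,t_{n+4}].$$
Since $b_d=0$ and $e^{-\lambda aP}$ decays faster than any power of $t$, this gives \eqref{e-mess}. Integration gives \eqref{e-travel}, because $\rho P=o(1)$, $b_k=o(1)$ for $k\ge1$, and $1/a=o(P)$.
\end{proof}

In view of \eqref{e-mess}, we define
$$m_0:=1,\qquad m_{n+3}:=m_n-C_1(t_{n+1}-t_n)\,t_n^{-\alpha\deff}.$$
Since $t_{n+1}\le2t_n$ and $\alpha\deff>1$, we have
\begin{equation}\label{e-mn}
0\le1-m_n\le C\int_{t_0}^{+\infty}s^{-\alpha\deff}\,ds=o(1).
\end{equation}
We call cycle $n$ \emph{good} if it satisfies the hypotheses of Lemma \ref{l-barrier} with $m=m_n$.

\subsection{Restoring the formation}\label{s-reset}

\begin{lemma}\label{l-reset}
Assume that cycle $n$ is good and that $v_*\ge\frac34$ during its pushing phase. In both variants, the parameters $\theta_i$ can be chosen so that cycle $n+6$ starts in formation.
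\end{lemma}
\begin{proof} Define the targets $\xi_{(k,j)}:=w_jt_{n+6}$ and $\xi_0:=0$. By \eqref{e-travel}, \eqref{e-mn} and $v_i\le1$,
\begin{equation}\label{e-gap}
\xi_{(k,j)}-x_{(k,j)}(t_{n+4})=(6w_j-4+o(1))P.
\end{equation}
For an agent $i$ of the team, set
$$F_i(x):=\sum_{l\in\{0,\pi(i)\}}\Phi(x_i-x_l),\qquad\nu_i:=Nv_i+F_i(x).$$
The sum has a single term if $\pi(i)=0$. During pushing and braking, \eqref{e-CS} gives
\begin{equation}\label{e-nu}
\dot\nu_i=M_{i*}\,\frac d{ds}\Phi(x_*-x_i).
\end{equation}
We will choose $\theta_i$ so that $\nu_i(t_{n+5})=F_i(\xi)$.

\emph{Step 1: the required increment.} We estimate $J_i:=F_i(\xi)-\nu_i(t_{n+4})$, for $i=(k,j)$, by means of \eqref{e-gap}. The term $l=0$ contributes $(w_j^{-\alpha}(6w_j-4)+o(1))aP$, and $w_j^{-\alpha}(6w_j-4)\in[\delta_1,2\delta_1]$. If $\pi(i)\neq0$, the contribution of the term $l=\pi(i)$ has modulus
$$\big((\delta_2/6)^{-\alpha}\delta_2+o(1)\big)aP\le\big(6\delta_2^{1-\alpha}+o(1)\big)aP=\big(\delta_1/2+o(1)\big)aP.$$
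Finally, $Nv_i=o(aP)$. Therefore
\begin{equation}\label{e-J}
0<J_i<3\delta_1aP<aP/6.
\end{equation}

\emph{Step 2: pushing.} The motion of $i$ in this phase depends only on $\theta_i$ and on the parameters of its ancestors in $G^*$. We choose the parameters from the root outwards, and assume inductively that $x_{\pi(i)}(t_{n+5})\le\xi_{\pi(i)}$. This holds when $\pi(i)=0$. The function $F_i$ is strictly increasing in $x_i$ and decreasing in $x_{\pi(i)}$. Since $v_i\ge0$, we have
\begin{equation}\label{e-impl}
\nu_i(t_{n+5})\le F_i(\xi)\quad\Longrightarrow\quad x_i(t_{n+5})\le\xi_i.
\end{equation}

For $\theta_i=0$, the quantity $\nu_i$ is constant, so $\nu_i(t_{n+5})<F_i(\xi)$. For $\theta_i=1$, we claim that $\nu_i(t_{n+5})>F_i(\xi)$. Otherwise, by \eqref{e-impl} and \eqref{e-gap}, agent $i$ advances by at most $2\delta_1P$ during the phase. Then $x_*-x_i$ increases by at least $P/2$. By \eqref{e-nu} and \eqref{e-a3}, $\nu_i$ increases by at least $aP/6>J_i$, a contradiction.

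In both variants, $\nu_i(t_{n+5})$ depends continuously on $\theta_i$. Hence some $\theta_i\in(0,1)$ gives $\nu_i(t_{n+5})=F_i(\xi)$. Implication \eqref{e-impl} then continues the induction.

\emph{Step 3: braking.} In this phase $\nu_i$ is constant, i.e. $N\dot x_i=F_i(\xi)-F_i(x)$. The errors $\zeta_i:=\xi_i-x_i$ thus satisfy $\zeta_0=0$ and
$$\dot\zeta_i=\frac1N\sum_{l\in\{0,\pi(i)\}}\bar\phi_{il}\,(\zeta_l-\zeta_i),$$
where $\bar\phi_{il}\in[a/3,1]$ is the mean of $\phi$ between $x_i-x_l$ and $\xi_i-\xi_l$. Apply Proposition \ref{p-comp} to $u_i:=2t\,e^{-a(s-t_{n+5})/(3N)}\pm\zeta_i$ on the team, with $u_0:=0$. It gives $|\zeta_i(t_{n+6})|\le2t\,e^{-aP/(3N)}\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{t-sharp}}\label{s-proof2}

\begin{proof} By \eqref{e-mn}, we can fix $t_0$ so large that the previous lemmas apply and $m_n\ge\max\{\frac34,1-\varepsilon\}$ for all $n$.

Cycle $0$ is good by construction. Cycle $3$ starts in formation, and it is good by \eqref{e-mess} for cycle $0$. Assume that cycles $n$ and $n+3$ are good. The team of cycle $n+3$ is holding on $[t_{n+4},t_{n+7})$. By \eqref{e-mess}, its messenger has velocity at least $m_{n+6}$ there, whatever the other team does. This interval contains the pushing phase of cycle $n$, so Lemma \ref{l-reset} makes cycle $n+6$ start in formation. It also contains the loading phase of cycle $n+6$, which is therefore good.

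By induction, all cycles are good. The holding phases cover $[t_1,+\infty)$ and the root is at rest. As $\D_V$ is nonincreasing, $\D_V\ge1-\varepsilon$ at all times, while $\D_V(t_0)=1$.

In variant (b), switchings occur only at the times $t_n$. In variant (a), there are at most $2d$ more in each interval $(t_n,t_{n+1})$. Since $t_{n+1}^\sigma-t_n^\sigma\ge\sigma/2$, there are $O(s^\sigma)$ switchings up to time $s$. Translating time by $t_0$, we obtain (H3), together with (a) or (b).
\end{proof}

\section{Additional results}\label{s-add}

\subsection{The critical number of switchings}

We now prove Corollary \ref{c-crit}.

\begin{proof} By Theorems \ref{t-flock} and \ref{t-sharp}, flocking is ensured if and only if $\alpha\deff\le1$. Since $\alpha d>1$, formula \eqref{e-min} shows that this happens if and only if $\sigma(q^k-1)\le1-(d-k)\alpha$ for some $1\le k\le d-1$. This is the condition $\sigma\le\sigma_c$.

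The choice $k=d-1$ gives $\sigma_c\ge(1-\alpha)^d$. For the upper bound, only indices $k>d-1/\alpha$ give a positive term. Its numerator is at most $1$, and its denominator is $q^k-1\ge\alpha q^k$.
\end{proof}

\subsection{Changing graphs}

When switchings are rare, neither the graph nor its root needs to be fixed.

\begin{corollary}
Let $0<\beta<\frac12$, $0\le\sigma<1-2\beta$ and $\mu\in(0,1]$. Consider \eqref{e-CS} on the line and assume (H1) and (H3). Assume that, at each time, the arrows of weight at least $\mu$ form a graph with a globally reachable node and length at most $d^*$. If $2\beta\deff\le1$, then every solution flocks.
\end{corollary}
\begin{proof} For $\sigma<1-\alpha$, the proof in Section \ref{s-proof1} uses (H2) only to verify the graph hypothesis of Proposition \ref{p-interval}, separately on each interval.
\end{proof}

The systems of Theorem \ref{t-sharp} satisfy this connectivity assumption, so the threshold is optimal here too.

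\section{Examples and comparison with the literature}\label{s-ex}

\begin{example}[Graphs of length two] For $d^*=2$, the flocking condition of \cite{ABR} is $\beta<\frac14$. For $\frac14<\beta<\frac12$, Corollary \ref{c-crit} gives $\sigma_c=(1-2\beta)^2/(2\beta)$. Take $\beta=\frac13$. Under (H1)-(H2), every system on the line with $O(t^{1/6})$ switchings flocks. For each $\sigma>\frac16$, there is a system of nine agents with $O(t^\sigma)$ switchings that does not align.
\end{example}

\begin{example}[The exponent $\beta=\frac14$] For $d^*\ge3$, only $k=d^*-1$ gives a positive term in Corollary \ref{c-crit}, and
$$\sigma_c=\frac1{2^{d^*}-2}.$$
Each additional level of the graph roughly halves the admissible exponent.
\end{example}

\subsection{Comparison with the literature}

Sufficient conditions for flocking on directed networks are mostly of two kinds. Those of the first kind hold in any dimension and deteriorate with the length or the size of the graph. The condition $2\beta d^*<1$ appears in \cite{DQ,DHK} for fixed graphs, and in \cite{ABR} under (H1)-(H2). Related conditions are given in \cite{CCP1,CCP2} for delays and communication failures, in \cite{CD} for switching directed topologies, and in \cite{DHJK} for random switching. These conditions do not improve when switchings become rare.

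Those of the second kind reach the exponent $\frac12$ by using additional structure, such as hierarchical leadership \cite{Shen} or a fixed rooted graph on the line \cite{HLZ}. The latter work and \cite{ABR} are the closest to ours. They correspond to the two ends $\deff=1$ and $\deff=d^*$ of Theorem \ref{t-flock}. Identity \eqref{e-id} comes from the one-dimensional theory \cite{HPZ,HLZ}. The additional ingredient is the finite-time estimate \eqref{e-interval}, which can be summed over many switchings. Its power of $t$ matches the loss \eqref{e-mess} in our example.

Concerning counterexamples, Moreau \cite{Mor2} observed that additional one-way communication can destroy consensus. The idea of slowing down a chain by strong connections towards its far end is taken from Example 2 of \cite{ABR}, which is studied there numerically. In our construction such connections are effective only until the agents drift apart, and this is why two teams alternate. We are not aware of an earlier flocking threshold expressed through the growth of the number of switchings.

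\section{Conclusions}\label{s-concl}

We considered Cucker--Smale systems on the line with $0<\beta<\frac12$, under Moreau's condition and with $O(t^\sigma)$ switchings. Flocking is ensured for all graphs of length $d^*$ exactly when $2\beta\deff\le1$. The range of $\beta$ found in \cite{ABR} can thus be enlarged when switchings are rare enough, and \eqref{e-deff} gives the full extent of the improvement.

Several questions are not settled here: the analogue of Theorem \ref{t-flock} in higher dimension, where \eqref{e-id} is not available; the case $\beta=\frac12$; and the threshold of an individual graph, such as the chain with $N=d^*+1$ agents.

\begin{thebibliography}{99}

\bibitem{CS} F.~Cucker and S.~Smale, ``Emergent behavior in flocks,'' {\em IEEE Trans. Autom. Control}, vol.~52, no.~5, pp.~852--862, 2007.

\bibitem{ABR} F.~Ancona, M.~Bentaibi, and F.~Rossi, ``Exponential convergence of multiagent systems with lack of connection,'' arXiv:2510.11334, 2025.

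\bibitem{Mor} L.~Moreau, ``Stability of continuous-time distributed consensus algorithms,'' in {\em 43rd IEEE Conference on Decision and Control}, vol.~4, pp.~3998--4003, 2004.

\bibitem{HLZ} S.-Y.~Ha, Z.~Li, and X.~Zhang, ``On the critical exponent of the one-dimensional Cucker--Smale model on a general graph,'' {\em Math. Models Methods Appl. Sci.}, vol.~30, 2020.

\bibitem{CCP1} C.~Cicolani, E.~Continelli, and C.~Pignotti, ``First and second-order Cucker--Smale models with non-universal interaction, time delay and communication failures,'' {\em J. Dynam. Differential Equations}, 2025; arXiv:2407.06647.

\bibitem{CCP2} C.~Cicolani, E.~Continelli, and C.~Pignotti, ``Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs,'' arXiv:2608.27263, 2026.

\bibitem{HL} S.-Y.~Ha and J.-G.~Liu, ``A simple proof of the Cucker--Smale flocking dynamics and mean-field limit,'' {\em Commun. Math. Sci.}, vol.~7, no.~2, pp.~297--325, 2009.

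\bibitem{HPZ} S.-Y.~Ha, J.~Park, and X.~Zhang, ``A first-order reduction of the Cucker--Smale model on the real line and its clustering dynamics,'' {\em Commun. Math. Sci.}, vol.~16, 2018.

\bibitem{Riesz} F.~Riesz, ``Sur un th\'eor\`eme de maximum de MM. Hardy et Littlewood,'' {\em J. London Math. Soc.}, vol.~7, pp.~10--13, 1932.

\bibitem{DQ} J.-G.~Dong and L.~Qiu, ``Flocking of the Cucker--Smale model on general digraphs,'' {\em IEEE Trans. Autom. Control}, vol.~62, no.~10, pp.~5234--5239, 2017.

\bibitem{DHK} J.-G.~Dong, S.-Y.~Ha, and D.~Kim, ``Interplay of time-delay and velocity alignment in the Cucker--Smale model on a general digraph,'' arXiv:1812.00857, 2018.

\bibitem{CD} F.~Cucker and J.-G.~Dong, ``On flocks under switching directed interaction topologies,'' {\em SIAM J. Appl. Math.}, vol.~79, no.~1, pp.~95--110, 2019.

\bibitem{DHJK} J.-G.~Dong, S.-Y.~Ha, J.~Jung, and D.~Kim, ``On the stochastic flocking of the Cucker--Smale flock with randomly switching topologies,'' arXiv:1911.07390, 2019.

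\bibitem{Shen} J.~Shen, ``Cucker--Smale flocking under hierarchical leadership,'' {\em SIAM J. Appl. Math.}, vol.~68, no.~3, pp.~694--719, 2007.

\bibitem{Mor2} L.~Moreau, ``Time-dependent unidirectional communication in multi-agent systems,'' arXiv:math/0306426, 2003.

\end{thebibliography}
\end{document}
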